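# Existence of asymptotic programs for subanalytic convex stochastic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex stochastic programs with a nonempty bounded solution set and a real-valued, integrable integrand. The integrand and the feasible set are subanalytic (for example semialgebraic), and the density is subanalytic up to an arbitrarily small relative error. We show that either the true solutions solve the empirical program with probability tending to one, or the empirical programs epi-converge in distribution, in suitable linear coordinates, to a nondegenerate limit. No smoothness, growth condition, uniqueness or second moment is assumed. The limit is stable and essentially unique, and its argmin asymptotically dominates the empirical solution sets. The normalizations are rational powers of the sample size up to logarithmic factors. Under a second moment condition we also obtain a limit law for a projection of the solution, and a confidence region that adapts to the unknown coordinates.

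## 1 Introduction.

We study the program

$$(\mathcal P)\ \Big\|\quad F(x)=\int H(x,\omega)\,d\mu(\omega)=\min!\qquad x\in S\subseteq\mathbb R^m$$

and its empirical counterpart

$$(\mathcal P_n)\ \Big\|\quad Z_n(x)=\frac1n\sum_{i=1}^nH(x,\xi_i)+\vartheta_S(x)=\min!$$

Here the $\xi_i$ are independent with law $\mu$ on $\mathbb R^l$, and $\vartheta_S$ is $0$ on $S$ and $\infty$ elsewhere. The solution sets are denoted by $A$ and $A_n$. The set $S$ is closed and convex. By passing to its affine hull we may suppose that it has interior points.

Throughout, *subanalytic* means globally subanalytic. This class contains all semialgebraic sets and functions. Our standing assumptions are:

(i) $S$ and $H:S\times\mathbb R^l\to\mathbb R$ are subanalytic;

(ii) $H(\cdot,\omega)$ is convex and lower semicontinuous (l.s.c.) for every $\omega$;

(iii) $H(x,\cdot)$ is $\mu$-integrable for every $x\in S$, and $A$ is nonempty and bounded;

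(iv) $\mu$ has a density $\varrho$, and for each $\varepsilon>0$ there is a subanalytic $\varrho_\varepsilon$ with $|\varrho_\varepsilon-\varrho|\le\varepsilon\varrho$.

Conditions (i) and (ii) hold for two-stage linear programs with finite recourse cost, whichever coefficients are random. They also hold for quantile regression, hinge loss and conditional value-at-risk with linear losses. Condition (iv) holds for every positive continuous density on a compact semialgebraic set, and for beta, Student and Pareto laws with rational parameters. Finitely supported laws and laws on surfaces are included, since $H$ may depend on $\omega$ through a subanalytic map. The untruncated normal law is not covered.

Pflug (1991) proved that epi-convergence in distribution, in the sense of Salinetti and Wets (1986), implies *asymptotic dominance* of the argmin sets. This means that for any finite collection of compact sets, the probability that the limiting argmin misses one of them is at most the lower limit of the corresponding probabilities along the sequence. If the argmin sets are also bounded in probability, confidence sets result. Both hypotheses have to be verified in local coordinates, and these coordinates must first be found.

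**Main problem.** Do local coordinates with these properties always exist, or only under regularity conditions at the unknown solution?

Earlier limit theorems impose such conditions. The rate $n^{-1/2}$ is obtained under second order assumptions by Dupačová and Wets (1988), King and Rockafellar (1993), Geyer (1994) and Brunel (2025). Pflug (1995) introduced the term *asymptotic stochastic program* and gave sufficient conditions for three types of limit. Knight (1998) and Radchenko (2008) derive other rates from assumed local expansions. Special classes are treated by Smirnov (1949) (sample quantiles) and by Klatt, Munk and Zemel (2020) (linear programs with an estimated right-hand side).

Tame geometry has been used in several ways. It gives regularity after a generic linear perturbation; see Davis, Drusvyatskiy and Jiang (2024). Tian and Royset (2026) use model theory to obtain laws of large numbers for subdifferentials. Closest in spirit to this paper are Drton (2009) and Watanabe (2009), who obtain limit laws at singular points of models with smooth or analytic likelihoods. Here the program is not perturbed, the integrand may have kinks and heavy tails, and the limit may be governed by a few rare observations.

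**1.1 Definition.** Let $x^*\in A$. A random l.s.c. function $Y:\mathbb R^m\to(-\infty,\infty]$ is an *asymptotic program* of $(\mathcal P)$ at $x^*$ if there are numbers $a_n>0$ and invertible matrices $\Gamma_n$ such that

$$Y_n(t):=\frac n{a_n}\big[Z_n(x^*+\Gamma_nt)-Z_n(x^*)\big]$$

epi-converges in distribution to $Y$, and

(a) almost surely, $Y$ is finite on some nonempty open set and is coercive, i.e. $Y(t)\to\infty$ as $|t|\to\infty$;

(b) $P(\min Y<0)>0$.

Conditions (a) and (b) exclude the trivial limits produced by a wrong scale.

**1.2 Theorem.** Under (i)–(iv) exactly one of the following holds.

(A) $P(A\subseteq A_n)\to1$.

(B) $(\mathcal P)$ has an asymptotic program $Y$ at every $x^*\in A$.

In case (B), the law of $Y$ is unique up to a positive factor and an invertible linear change of $t$. There are rational numbers $\kappa<1$ and $\gamma_1,\dots,\gamma_m\ge0$ and a basis $v_1,\dots,v_m$ such that

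$$a_n=n^\kappa\lambda_n,\qquad \Gamma_n=(n^{-\gamma_1}v_1,\dots,n^{-\gamma_m}v_m)\,L_n,$$

where $\lambda_n^{\pm1}$ and $\|L_n^{\pm1}\|$ are bounded by a power of $\log n$. Moreover $Y$ is stable: for every $k$ there is an invertible matrix $M_k$ such that independent copies of $Y$ satisfy

$$Y^{(1)}+\dots+Y^{(k)}\overset{\mathcal D}=k^\kappa\,Y(M_k^{-1}\,\cdot\,).\tag{1}$$

**1.3 Corollary.** In case (B), put $\hat A_n=\Gamma_n^{-1}(A_n-x^*)$.

(a) The sets $\hat A_n$ are nonempty with probability tending to one, bounded in probability, and asymptotically dominated by $\operatorname{argmin}Y$. For every open $D$,
$$\liminf_nP(\hat A_n\subseteq D)\ge P(\operatorname{argmin}Y\subseteq D).$$
For some $\varepsilon>0$ we have $\liminf_nP(\operatorname{dist}(0,\hat A_n)>\varepsilon)>0$.

(b) $n(Z_n(x^*)-\inf Z_n)/a_n$ converges in distribution to $-\min Y$. For every $\varepsilon>0$, the sets $\{Y_n\le\inf Y_n+\varepsilon\}$ converge in distribution to $\{Y\le\min Y+\varepsilon\}$ in the Hausdorff metric.

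Section 4 shows that dominance cannot be replaced by convergence to $\operatorname{argmin}Y$, and that the matrices $\Gamma_n$ cannot be replaced by scalars. The solution itself may have no rate of convergence at all.

More can be said under a second moment condition. Call $g:\mathbb R^l\to\mathbb R^m$ a *centered subgradient* at $x^*$ if $\int g\,d\mu=0$ and, for almost all $\omega$,

$$H(x,\omega)\ge H(x^*,\omega)+\langle g(\omega),x-x^*\rangle\qquad\text{for all }x\in S.$$

A subanalytic one always exists. It can be taken square integrable if $H(\cdot,\omega)$ is Lipschitz near $x^*$ with a square integrable constant (Lemma 2.1).

**1.4 Theorem.** Assume (i)–(iv) and case (B). Let $g$ be a square integrable subanalytic centered subgradient at $x^*$, with covariance matrix $\Sigma$. There are numbers $r_n$, equal to a rational power of $n$ up to logarithmic factors, such that $\Sigma^{1/2}(A_n-x^*)/r_n$ converges in distribution to a random singleton $\{T\}$ with $P(T\ne0)>0$. In particular, if $\Sigma$ is nonsingular, the normalized empirical solutions have a nonzero limit law.

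The quantities $a_n$, $\Gamma_n$ and $Y$ are unknown in practice, but one can build a confidence region without them. Take $N$ independent copies $Z_n^{(1)},\dots,Z_n^{(N)}$ of $Z_n$ and put

$$C_n=\{x\in S:\ \text{there is no }y\text{ with }Z_n^{(j)}(y)<Z_n^{(j)}(x)\text{ for all }j\}.$$

**1.5 Theorem.** Assume (i)–(iv) and the existence of a square integrable centered subgradient. Then

$$\liminf_nP(A\subseteq C_n)\ge1-2^{1-N}\sum_{j=0}^{m-1}\binom{N-1}j.$$

In case (B), the sets $\Gamma_n^{-1}(C_n-x^*)$ are bounded in probability.

For $m=1$ this region is the convex hull interval of Kuchibhotla, Balakrishnan and Wasserman (2024). The constant comes from Wendel (1962), whose formula Tsao (2004) used in a related way for empirical likelihood.

The coordinates are constructed in section 2, and the theorems are proved in section 3.

## 2 Construction of the local coordinates.

A set or function is called *definable* if it belongs to the o-minimal structure $\mathbb R_{\rm an,exp}$. This structure contains the subanalytic sets and the logarithm. We use the following facts. For (T1) and (T2) see van den Dries (1998) and van den Dries and Miller (1996). For (T3) see Comte, Lion and Rolin (2000) and Cluckers and Miller (2011).

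**(T1)** The subanalytic class and the definable class are closed under first order definitions. In each class, every family of nonempty sets has a choice function in that class. A definable function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$. A definable family of sets is a Vapnik–Chervonenkis class; on the line, its members consist of boundedly many points and intervals.

**(T2)** A subanalytic function of $s$ has a convergent Puiseux expansion for large $s$.

**(T3)** If $f(z,\omega)$ is subanalytic and integrable in $\omega$ for every $z$, then $\int f(z,\omega)\,d\omega$ is a polynomial in subanalytic functions of $z$ and logarithms of such functions. In particular it is definable.

By (T2), an integral as in (T3) that depends on one variable $s$ and tends to zero is $O(s^{-\eta})$ for some $\eta>0$. By (T1), if $f$ is definable and $s^{-C}\le f(s)\le s^C$ for large $s$, then $f(ks)/f(s)$ has a limit in $(0,\infty)$ for every $k>1$.

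From now on $x^*=0$, and $h(x,\omega)=H(x,\omega)-H(0,\omega)$ on $S$, with $h=\infty$ outside $S$. The letters $c,C$ denote positive constants that may change from line to line. The sample size is replaced by a real variable $s\ge1$ where convenient.

**2.1 Lemma.** There is a subanalytic centered subgradient. If $H(\cdot,\omega)$ is Lipschitz on a fixed neighbourhood of $0$ in $S$, with a square integrable constant, then there is a square integrable one.

**Proof.** For a convex normal integrand whose expectation $f$ is proper and has a domain with interior points,
$$\partial f(0)=\int\partial h(0,\omega)\,d\mu+N_{\operatorname{dom}f}(0),$$
where $N$ is the normal cone (Shapiro, Dentcheva and Ruszczyński (2009), Theorem 7.47). Since $\partial h(0,\omega)+N_S(0)=\partial h(0,\omega)$, there is a measurable centered subgradient $g_0$. In the Lipschitz case, apply the formula to a convex extension of $H(\cdot,\omega)$ from the neighbourhood to $\mathbb R^m$ with the same Lipschitz constant, and add a constant vector from $N_S(0)$. This gives $g_0\in L^2$. Let $p=1$ or $p=2$ accordingly.

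Let $D(\omega)$ be a subanalytic family of closed convex sets with $g_0(\omega)\in D(\omega)\subseteq\partial h(0,\omega)$ a.s. Initially $D(\omega)=\partial h(0,\omega)$. Let $M$ be the set of means of subanalytic $L^p$-selections of $D$. It is convex. It is nonempty, because the point $d(\omega)$ of least norm is such a selection.

If $0\notin M$, there is a $y$ such that $\langle y,\cdot\rangle$ is nonnegative on $M$ and does not vanish identically there. Let $f_R(\omega)$ be a subanalytic minimizer of $\langle y,\cdot\rangle$ over the points of $D(\omega)$ within distance $R$ of $d(\omega)$. By monotone convergence,
$$E\inf_{D}\langle y,\cdot\rangle=\lim_{R\to\infty}E\langle y,f_R\rangle\ge0=E\langle y,g_0\rangle .$$
Hence $g_0(\omega)$ minimizes $\langle y,\cdot\rangle$ over $D(\omega)$ a.s. Replace $D(\omega)$ by the set of these minimizers. The new set of means lies in $M\cap y^\perp$, so it has smaller dimension, and it is still nonempty. After finitely many steps it contains $0$. □

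Fix such a $g$ and put

$$b(x,\omega)=h(x,\omega)-\langle g(\omega),x\rangle,\qquad G_n=\sum_{i=1}^ng(\xi_i).$$

After a change on a subanalytic null set, $b(\cdot,\omega)$ is nonnegative, convex and l.s.c. for all $\omega$, and $b(0,\omega)=0$. We have

$$n[Z_n(x)-Z_n(0)]=\langle G_n,x\rangle+\sum_{i=1}^nb(x,\xi_i).\tag{2}$$

Since $Eb(x,\cdot)=F(x)-F(0)$, almost surely $b$ vanishes on a countable dense subset of $A$, and hence on $A$.

Let $\mu_0$ be the measure with density $\varrho_0:=\varrho_{1/2}$, and let $E_0$ be its integral. Then $\mu/2\le\mu_0\le2\mu$. We measure the two terms of (2) with $\mu_0$, so that the resulting quantities are definable.

We begin with the linear term. Let $\psi(u)=u^2/(1+|u|)$ and

$$\nu_s(x)=\inf\{a>0:\ sE_0\psi(\langle g,x\rangle/a)\le1\}.$$

This is a variant of the $K$-function of Klass (1980). As $\psi$ is convex, $\nu_s$ is a seminorm. Its kernel consists of the $x$ with $\langle g,x\rangle=0$ a.s. Let $\pi$ be the orthogonal projection onto the orthogonal complement of this kernel. For $k\ge1$ we have $k\psi(u)\le\psi(ku)\le k^2\psi(u)$, and therefore

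$$\sqrt k\,\nu_s\le\nu_{ks}\le k\,\nu_s.\tag{3}$$

The next lemma improves the upper exponent, uniformly in the direction. Its proof uses Perron's cone argument; compare the theory of regularly varying matrices in Meerschaert and Scheffler (2001).

**2.2 Lemma.** There are $\delta\in(0,1/2)$, $q>1$ and $c_0>0$ such that, for all $x$ and all $s,k\ge1$,

$$\nu_{ks}(x)\le Ck^{1-\delta}\nu_s(x),\tag{4}$$

and, whenever $\pi x\ne0$,

$$sE_0\min\Big(\frac{\langle g,x\rangle^2}{\nu_s(x)^2},1\Big)\ge c,\qquad E|\langle G_n,x\rangle|^q\le C\nu_n(x)^q,\qquad P\big(\langle G_n,x\rangle\le-c_0\nu_n(x)\big)\ge c_0.\tag{5}$$

**Proof.** We work on the range of $\pi$, which we may suppose to be nonzero. By (T3), $E_0|g|1_{\{|g|>s\}}=O(s^{-\eta})$. So $g\in L^p$ for some $p\in(1,2]$, and $\psi(u)\le|u|^p$ gives $\nu_s(x)\le Cs^{1/p}|x|$.

By John's theorem and (T1) there are definable invertible matrices $W_s$ with $|W_sx|\le\nu_s(x)\le\sqrt m\,|W_sx|$. By (3), the matrices $T_s=W_{2s}W_s^{-1}$ are bounded, so they converge to some $T$. We claim that the spectral radius of $T$ is at most $2^{1/p}$.

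Suppose not. Split the space into $T$-invariant subspaces $V\oplus V'$, where $V$ belongs to the eigenvalues of largest modulus. In suitable norms, $|Tv|\ge r_1|v|$ on $V$ and $|Tv'|\le r_2|v'|$ on $V'$, with $r_1>\max(r_2,2^{1/p})$. For large $s$, the matrix $T_s$ maps the cone $\{v+v':|v'|\le|v|\}$ into itself, and multiplies $|v|$ there by at least a fixed number greater than $2^{1/p}$. Choose $x\ne0$ with $W_sx$ in this cone. Then $|W_{2^js}x|$ grows faster than $2^{j/p}$, a contradiction.

Take $0<\delta<1-1/p$. For some $j$ we have $\|T^j\|<2^{j(1-\delta)}$, and so $\|W_{2^js}W_s^{-1}\|\le2^{j(1-\delta)}$ for all large $s$. Iteration and (3) give (4).

Put $X=\langle g,x\rangle/\nu_s(x)$, so that $sE_0\psi(X)=1$. The definition of $\nu_{ks}$ and (4) give
$$s\mu_0(|X|\ge Ck^{1-\delta})\le2/k\qquad(k\ge1).$$
Hence $sE_0|X|^q1_{\{|X|>1\}}\le C$ for a fixed $q\in(1,1/(1-\delta))$. It follows that
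$$1\le R\,sE_0\min(X^2,1)+CR^{1-q}\qquad(R\ge1),$$
which proves the first part of (5).

Now let $s=n$ and $X_i=X(\xi_i)$. The Marcinkiewicz–Zygmund inequalities give

$$E\Big|\sum X_i\Big|^q\le C\big(nEX^21_{\{|X|\le1\}}\big)^{q/2}+CnE|X|^q1_{\{|X|>1\}}\le C,$$

$$E\Big|\sum X_i\Big|\ge cE\Big(\sum X_i^2\Big)^{1/2}\ge cE\big(1-e^{-\sum X_i^2}\big)\ge c.$$

The sum has mean zero, so its negative part has expectation at least $c$. Hölder's inequality yields the last part of (5). □

The second term of (2) cannot be measured by its expectation, which may be due to events too rare to occur in the sample. We use instead

$$J(x,a)=E_0\min(b(x,\cdot)/a,1),\qquad K(s,a)=\{x\in S:\ sJ(x,a)\le1\},$$

with $J=\infty$ outside $S$. By Fatou's lemma $J(\cdot,a)$ is l.s.c. For $k\ge1$, convexity gives $b(x/k,\cdot)\le b(x,\cdot)/k$. Hence

$$J(x,a')\le\max(1,a/a')J(x,a),\qquad J(x/k,a/k)\le J(x,a),\qquad K(s,ka)\subseteq kK(s,a).\tag{6}$$

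Markov's inequality and the bound $1-e^{-u}\ge\min(u,1)/2$ give

$$P\Big(\sum_{i\le n}b(x,\xi_i)\ge a\Big)\le2nJ(x,a),\qquad E\exp\Big(-\sum_{i\le n}b(x,\xi_i)/a\Big)\le e^{-nJ(x,a)/4}.\tag{7}$$

The function $J$ may contain logarithms, and solving equations with logarithms could produce exponentially small scales. The next lemma will rule this out.

**2.3 Lemma.** Let $f(z,\omega)$ be subanalytic with values in $[0,1]$. There is a subanalytic $w(z)\ge0$ such that, for all $z$ and all $s\ge3$,

$$w(z)\le E_0f(z,\cdot)\le C(\log s)^l\,(w(z)+s^{-2}).$$

**Proof.** After a semialgebraic change of variables, $\omega$ ranges over $(0,1)^l$. For $u\ge0$ on $(0,1)$ let
$$\|u\|_*=\sup_{y>0}\,y\cdot\operatorname{length}\{u>y\}.$$
By (T1) this operation preserves subanalytic dependence on parameters, the value $\infty$ being allowed. Moreover
$$\|u\|_*\le\int u,\qquad \int u^{1-\varepsilon}\le\varepsilon^{-1}\|u\|_*^{1-\varepsilon}\quad(0<\varepsilon<1).$$

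Apply the operation to $u=f\varrho_0$ in each of the $l$ variables in turn, and call the result $w$. Then $w\le\int u$ and $\int u^{1-\varepsilon}\le\varepsilon^{-l}w^{1-\varepsilon}$. By (T3), $\int\varrho_01_{\{\varrho_0>R\}}\le CR^{-\eta}$ for $R\ge1$. Therefore

$$\int u\le R^\varepsilon\varepsilon^{-l}(w+s^{-2})^{1-\varepsilon}+CR^{-\eta}.$$

Take $R=s^{2/\eta}$ and $\varepsilon=1/\log s$. □

The alternatives of Theorem 1.2 will correspond to $\theta>0$ and $\theta=0$, where

$$\theta=\inf\{J(x,|\pi x|):\ x\in S,\ \pi x\ne0\},\qquad\inf\emptyset=\infty.$$

Call $x$ *$s$-critical* if $\pi x\ne0$ and $sJ(x,\nu_s(x))\le1$. At such a point the linear term of (2) can compete with the convex term. Define

$$a_s=\sup\{\nu_s(x):\ x\text{ is }s\text{-critical}\}.$$

**2.4 Lemma.** Let $\theta=0$. There is a rational $\kappa<1$ such that $(\log s)^{-C}\le a_s/s^\kappa\le(\log s)^C$ for large $s$. Moreover $a_{ks}/a_s\to k^\kappa$ for every $k\ge1$.

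**Proof.** Since $\nu_s(x)\ge c|\pi x|$, (6) shows that critical points exist for every $s$. Thus $a_s>0$.

Choose $R$ with $A\subseteq\{|x|<R\}$. The function $J(\cdot,1)$ is l.s.c. and positive on the sphere of radius $R$, so it is bounded below there by some $c$. By (6),
$$J(x,a)\ge c\min\big(1,|x|/(Ra)\big)\qquad\text{for }|x|\ge R.$$
Consequently, for large $s$,

$$|x|\le\max(R,Ca/s)\qquad\text{on }K(s,a).\tag{8}$$

As $\nu_s(x)\le Cs^{1-\delta}|x|$, critical points satisfy $|x|\le R$ for large $s$. Hence $a_s\le Cs^{1-\delta}$.

Let $w_1(x,a)$ and $w_2(x,a)$ be the functions given by Lemma 2.3 for $J(x,a)$ and for $E_0\min(\langle g,x\rangle^2/a^2,1)$. The function

$$\tilde a_s=\sup\{a:\ w_1(x,a)\le1/s\le w_2(x,a)\text{ for some }x\in S\}$$

is subanalytic. To compare it with $a_s$, let $s$ be large and put $k=(\log s)^{2(l+1)/\delta}$.

First suppose that $w_1(x,a)\le1/s\le w_2(x,a)$. Then $J(x,a)\le C(\log s)^l/s$. Also $\nu_s(x)\ge a/2$, because $\psi(2u)\ge\min(u^2,1)$. By (4), $a':=\nu_{s/k}(x)\ge ck^{\delta-1}a\ge a/k$. By (6),
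$$(s/k)J(x,a')\le Ck^{-\delta}(\log s)^l\le1.$$
So $x$ is $(s/k)$-critical, and we obtain

$$a_{s/k}\ge\tilde a_s/k.\tag{9}$$

Conversely let $x$ be $s$-critical, and put $a'=\nu_{s/k}(x)$ and $s'=s/k^{1-\delta/2}$. By (4) and (6),
$$w_1(x,a')\le J(x,a')\le Ck^{1-\delta}/s\le1/s'.$$
By (5) and Lemma 2.3,
$$w_2(x,a')\ge\frac{ck}{s(\log s)^l}-s^{-2}\ge1/s'.$$
Since $a'\ge\nu_s(x)/k$, we obtain

$$\tilde a_{s'}\ge a_s/k.\tag{10}$$

Both $s/k$ and $s'$ run through all large numbers. Hence $\tilde a_s$ is eventually finite and positive. By (T2), $\tilde a_s\sim cs^\kappa$ with $\kappa$ rational. Now (9) and (10) give the asserted bounds, and $\kappa\le1-\delta$. The limit of the definable function $a_{ks}/a_s$ exists for each fixed $k$, and the bounds force it to be $k^\kappa$. □

Put $K_s=K(s,a_s)$ and $Q=[-1,1]^m$.

**2.5 Lemma.** Let $\theta=0$. For large $s$ there are definable invertible matrices $\Gamma_s$ such that:

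(a) the columns of $\Gamma_s$ lie in $K_s$, and $K_s\subseteq\Gamma_sQ$;

(b) $\nu_s(\Gamma_st)\le Ca_s|t|$;

(c) for every $k\ge1$, $\Gamma_s^{-1}\Gamma_{ks}$ converges to an invertible matrix $M_k$;

(d) $\Gamma_s$ has the form stated in Theorem 1.2.

**Proof.** The sets $K_s$ are closed, and uniformly bounded by (8). Fix linearly independent $y_1,\dots,y_m\in S$. For $\varepsilon\le1$ we have $J(\varepsilon y_j,a)\le C\varepsilon/a$, so $K_s$ contains the points $s^{-C}y_j$.

Choose $\Gamma_s$ definably among the matrices with columns in $K_s$ for which $|\det|$ is maximal. Cramer's rule gives (a). We also have
$$\|\Gamma_s\|\le C,\qquad|\det\Gamma_s|\ge s^{-C},\qquad\|\Gamma_s^{-1}\|\le s^{C}.$$

A point $x\in K_s$ with $\nu_s(x)>a_s$ would be critical, contrary to the definition of $a_s$. Applied to the columns, this gives (b).

By (6) and Lemma 2.4, $K_{ks}\subseteq K(s,a_{ks})\subseteq C_k\Gamma_sQ$. So $\Gamma_s^{-1}\Gamma_{ks}$ is bounded, and it converges by (T1). Its determinant has a nonzero limit, because $|\det\Gamma_s|$ is definable and lies between two powers of $s$. This proves (c). Iterating the case $k=2$ gives, for large $s$,

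$$\|(\Gamma_s^{-1}\Gamma_{2^js})^{\pm1}\|\le C^j.\tag{11}$$

For (d), call a quantity *moderate* if it is bounded by a power of $\log s$. The sets $\tilde K_s=\{x\in S:w_1(x,s^\kappa)\le1/s\}$ form a subanalytic family. By Lemma 2.3,
$$K(s,s^\kappa)\subseteq\tilde K_s\subseteq K(s/2^j,s^\kappa)$$
for some $j=O(\log\log s)$. By (6), (11) and Lemma 2.4, $K_s$ lies in a moderate multiple of $\tilde K_s$, and $\tilde K_s$ lies in a moderate multiple of $\Gamma_sQ$. Choose a subanalytic $\tilde\Gamma_s$ with columns in $\tilde K_s$ and with $|\det|$ at least half of its supremum. Then $\tilde K_s\subseteq2\tilde\Gamma_sQ$. Thus $\Gamma_s^{-1}\tilde\Gamma_s$ and its inverse are moderate.

Let $\mathcal X$ be the vector space of germs of subanalytic curves $x(s)$ for which $\Gamma_s^{-1}x(s)$ is moderate. It contains the columns of $\tilde\Gamma_s$. It also contains all such curves that are $O(s^{-\bar q})$, for a suitable integer $\bar q$. By (c) it is invariant under the substitution $x(s)\mapsto x(2s)$.

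Truncate the Puiseux expansion of a column of $\tilde\Gamma_s$ at order $\bar q$. The result is a finite sum $\sum u_qs^{-q}\in\mathcal X$. Its terms are eigenvectors of the substitution with distinct eigenvalues, so each term lies in $\mathcal X$.

The subspaces $V_q=\{u:us^{-q}\in\mathcal X\}$ increase with $q$, and $V_{\bar q}=\mathbb R^m$. Let $q$ range over $\bar q$ and the finitely many exponents just obtained. Choose a basis $v_1,\dots,v_m$ adapted to this flag, and let $\gamma_j$ be the first $q$ with $v_j\in V_q$. Let $D_s$ have the columns $s^{-\gamma_j}v_j$. Then $\Gamma_s^{-1}D_s$ is moderate and $D_s^{-1}\tilde\Gamma_s$ is bounded. So $L_s=D_s^{-1}\Gamma_s$ and its inverse are moderate. Finally $\gamma_j\ge0$, because $\Gamma_s$ is bounded. □

## 3 Proofs of the main theorems

We use the compactness of the space of closed sets and the Skorohod representation, as in Pflug (1991). We also need two facts from Rockafellar and Wets (1998), 7.17, 7.32 and 7.33. Let $f_n$ and $f$ be proper l.s.c. convex functions, where $\operatorname{dom}f$ has interior points.

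**(E1)** $f_n$ epi-converges to $f$ if and only if it converges to $f$ pointwise on a dense set. The convergence is then uniform on compact sets that avoid the boundary of $\operatorname{dom}f$.

**(E2)** If $f_n$ epi-converges to $f$ and $f$ is coercive, then the sets $\{f_n\le y\}$ are eventually uniformly bounded for each $y$. Moreover $\inf f_n\to\min f$, and cluster points of minimizers of $f_n$ minimize $f$.

**3.1 Proof of Theorem 1.2.** Suppose first that $\theta>0$. Then there is an $\varepsilon>0$ such that each of the sets
$$\{\omega:\ b(x,\omega)\ge\varepsilon|\pi x|\},\qquad x\in S,$$
has probability at least $2\varepsilon$. These sets form a Vapnik–Chervonenkis class. So, with probability tending to one, each of them contains at least $\varepsilon n$ sample points. (This is the small-ball argument of Koltchinskii and Mendelson (2015).) On this event (2) gives

$$n[Z_n(x)-Z_n(0)]\ge(\varepsilon^2n-|G_n|)\,|\pi x|\qquad\text{for all }x.$$

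Since $G_n/n\to0$, we get $P(0\in A_n)\to1$. For $x\in A$ we have $b(x,\cdot)=0$ a.s., so $\theta>0$ forces $\pi x=0$. Thus $Z_n$ is a.s. constant on $A$, and (A) holds.

Now let $\theta=0$, and use $a_n$ and $\Gamma_n$ from section 2. Then

$$Y_n(t)=\langle U_n,t\rangle+B_n(t),\qquad U_n=\Gamma_n^TG_n/a_n,\qquad B_n(t)=\sum_{i\le n}b(\Gamma_nt,\xi_i)/a_n.$$

By (5) and Lemma 2.5(b), $EU_n=0$ and $E|U_n|^q\le C$.

*Step 1: finite-dimensional distributions.* We show that $(U_n,B_n(t_1),\dots,B_n(t_r))$ converges in distribution in $\mathbb R^m\times[0,\infty]^r$.

For each $t$, the definable function $sJ(\Gamma_st,a_s)$ has a limit. If the limit is infinite, then $B_n(t)\to\infty$ in probability by (7). We may therefore suppose that it is finite for $t_1,\dots,t_r$. Fix $z\in\mathbb R^m$ and $\alpha_j\ge0$, and put

$$y_s=\langle g,\Gamma_sz\rangle/a_s,\qquad\beta_s=\sum_j\alpha_jb(\Gamma_st_j,\cdot)/a_s.$$

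Then

$$sE\big[\psi(y_s)+\min(\beta_s,1)\big]\le C.\tag{12}$$

With $f(y,\beta)=e^{iy-\beta}-1-iy$, and since $Eg=0$,

$$E\exp\Big(i\langle z,U_n\rangle-\sum_j\alpha_jB_n(t_j)\Big)=\big(1+Ef(y_n,\beta_n)\big)^n.$$

These transforms determine laws on $\mathbb R^m\times[0,\infty]^r$, and our laws are tight. So it suffices to prove that $sEf(y_s,\beta_s)$ converges.

For $R\ge1$ the function
$$f_R(y,\beta)=e^{iy-\min(\beta,R)}1_{\{|y|\le R\}}-1-iy$$
has subanalytic real and imaginary parts. It satisfies

$$|f_R|\le C\big(\psi(y)+\min(\beta,1)\big),\qquad|f-f_R|\le e^{-R}1_{\{\beta>R\}}+1_{\{|y|>R\}},$$

with $C$ independent of $R$. By (12) and (iv), for all large $s$,

$$\Big|sEf(y_s,\beta_s)-s\int f_R(y_s,\beta_s)\varrho_\varepsilon\,d\omega\Big|\le C(R^{-1}+\varepsilon).$$

The subtracted term is bounded and, by (T3), definable. Hence it converges. Letting $R\to\infty$ and $\varepsilon\to0$ proves the claim.

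*Step 2: epi-convergence.* Take a subsequence along which $(U_n,(B_n(t))_{t\in\mathbb Q^m},\operatorname{epi}B_n)$ converges in distribution to some $(U,\ell,\operatorname{epi}B)$. Realize this convergence almost surely. The function $B$ is l.s.c., convex and nonnegative, with $B(0)=0$. Uniform integrability gives $EU=0$.

Fix an integer $k$. Apply the first part of (7), with $a=a_{kn}$, to the columns of $\Gamma_{kn}$. With probability at least $1-2m/k$, we have $B_n\le a_{kn}/a_n$ at every column of $\Gamma_n^{-1}\Gamma_{kn}$. Let $\Delta_k$ be the open simplex whose vertices are $0$ and the columns of $M_k$. By convexity and passage to the limit,

$$P(B\le k^\kappa\text{ on }\Delta_k)\ge1-2m/k.\tag{13}$$

As $M_k$ is invertible and $k$ is arbitrary, $\operatorname{dom}B$ has interior points almost surely.

We have $B\le\ell$ at all rational points, and by (E1) $B=\ell$ at rational interior points of $\operatorname{dom}B$. Thus $\operatorname{epi}B$ is the closure of $\{(t,y):t\in\mathbb Q^m,\ y\ge\ell(t)\}$. By Step 1, the law of $(U,B)$ does not depend on the subsequence. Hence the whole sequence $Y_n$ epi-converges in distribution to

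$$Y(t)=\langle U,t\rangle+B(t).$$

*Step 3: stability.* Split a sample of size $kn$ into $k$ blocks. The corresponding local programs satisfy

$$\sum_{j=1}^kY_n^{(j)}(t)=\frac{a_{kn}}{a_n}\,Y_{kn}(\Gamma_{kn}^{-1}\Gamma_nt).$$

The right side epi-converges in distribution to $k^\kappa Y(M_k^{-1}\cdot)$.

Along a subsequence, realize the convergence of all $U_n^{(j)}$, all $B_n^{(j)}$ and $\sum_jB_n^{(j)}$ almost surely. The limit of this sum is finite on an open set and majorizes each $B^{(j)}$. So $\sum_jB^{(j)}$ has a domain with interior points. Outside the boundaries of the $k$ domains, the sum converges pointwise to $\sum_jB^{(j)}$. By (E1) this function is its epi-limit, and (1) follows.

*Step 4: coercivity.* We first show that $P(B(t)>0)>0$ for every $t\notin Q$.

Suppose that $B(t)=0$ a.s. Take $y\in\Delta_k$ and $t'=(1-\eta)t+\eta y$, with $\eta>0$ so small that $t'\notin Q$. On the event in (13), $t'$ is an interior point of $\operatorname{dom}B$, and $B_n(t')\to B(t')\le\eta k^\kappa$. Thus

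$$\liminf_nEe^{-B_n(t')}\ge(1-2m/k)e^{-\eta k^\kappa}.$$

The right side can be made arbitrarily close to one. But $\Gamma_nt'\notin K_n$ by Lemma 2.5(a), so (7) gives $Ee^{-B_n(t')}\le e^{-1/4}$. This is a contradiction.

We now argue as in the epigraphical law of large numbers of Attouch and Wets (1990). By lower semicontinuity and compactness, the boundary of $2Q$ is covered by finitely many closed balls $V$ with $P(\inf_VB>0)>0$. For independent copies, $k^{-1}\sum_{j\le k}\inf_VB^{(j)}$ tends to a positive, possibly infinite, limit, while $k^{-1}\sum_{j\le k}U^{(j)}\to0$. So, with probability tending to one, $\sum_{j\le k}Y^{(j)}$ has a positive infimum on the boundary of $2Q$. It is convex and vanishes at $0$, so it is then coercive.

By (1), the probability that this sum is coercive does not depend on $k$. Hence it equals one, and 1.1(a) holds.

*Step 5: nondegeneracy.* Fix $k$ and choose a $kn$-critical point $x$ with $\nu_{kn}(x)\ge a_{kn}/2$. By (7), (6) and (4),

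$$P\Big(\sum_{i\le n}b(x,\xi_i)\ge\tfrac12c_0\nu_n(x)\Big)\le Cnk^{1-\delta}J(x,\nu_{kn}(x))\le Ck^{-\delta}.$$

Take $k$ so large that the right side is at most $c_0/2$. By (2), (3) and (5), with probability at least $c_0/2$,

$$\inf Y_n\le-\frac{c_0\nu_n(x)}{2a_n}\le-\frac{c_0a_{kn}}{4ka_n}.$$

The last expression tends to $-c_0k^{\kappa-1}/4$. By (E2), $P(\min Y<0)\ge c_0/2$. This proves 1.1(b). The form of $a_n$ and $\Gamma_n$ was established in Lemmas 2.4 and 2.5.

Thus at each $x^*\in A$ either (A) holds or an asymptotic program exists. These exclude each other: under (A), $\inf Y_n=0$ with probability tending to one for any normalization, which contradicts 1.1(b) and (E2). As (A) does not involve $x^*$, the dichotomy follows.

*Step 6: uniqueness.* Let $a_n'$, $\Gamma_n'$ and $Y'$ also satisfy Definition 1.1. By (E2), the variable $n(Z_n(0)-\inf Z_n)$ has a finite nonzero limit in distribution after division by either $a_n$ or $a_n'$. So $a_n'/a_n$ is bounded away from $0$ and $\infty$.

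Consider the set $\{x:n[Z_n(x)-Z_n(0)]\le a_n\}$ in each of the two coordinate systems. By (E1) and (E2), with probability close to one it lies in a fixed ball and contains some ball of fixed positive radius. Hence $\Gamma_n^{-1}\Gamma_n'$ and its inverse are bounded. In particular $a_n'$ and $\Gamma_n'$ also have the stated form. Finally, pass to a subsequence on which both ratios converge in the identity
$$Y_n'(t)=(a_n/a_n')\,Y_n(\Gamma_n^{-1}\Gamma_n't).\qquad□$$

**3.2 Proof of Corollary 1.3.** We have $\hat A_n=\operatorname{argmin}Y_n$, so dominance follows from Theorem 1.3 of Pflug (1991).

Realize the epi-convergence almost surely. By (E2), the sets $\hat A_n$ are eventually nonempty and uniformly bounded, and they eventually lie in any open set containing $\operatorname{argmin}Y$. Fatou's lemma gives the inequality for $D$. If $\min Y<0$, the compact set $\operatorname{argmin}Y$ does not contain $0$. The choice $D=\{|t|>\varepsilon\}$, with $\varepsilon$ small, completes (a).

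The first assertion of (b) is part of (E2). The sets $\{Y_n\le\inf Y_n+\varepsilon\}$ are eventually uniformly bounded, and their cluster points lie in $\{Y\le\min Y+\varepsilon\}$. Every $t$ with $Y(t)<\min Y+\varepsilon$ is a limit of points of these sets, by epi-convergence. By convexity, such $t$ are dense in the limiting set. □

**3.3 Proof of Theorem 1.4.** Carry out the construction with the given $g$, and put $r_n=a_n/\sqrt n$. By (3), $\nu_n(x)\ge c\sqrt n\,|\Sigma^{1/2}x|$. So the matrices $R_n=\Sigma^{1/2}\Gamma_n/r_n$ are bounded by Lemma 2.5(b), and they converge to some $R$ by (T1).

We have $U_n=R_n^T\zeta_n$, where $\zeta_n=\Sigma^{-1/2}G_n/\sqrt n$ and the inverse is taken on the range of $\Sigma$. The vectors $\zeta_n$ converge in distribution to a standard normal vector $\zeta$ in that range.

The limits $\zeta$ and $B$ are independent. Indeed, let $\beta_n$ be as in Step 1 and $y_n=\langle z,g\rangle/\sqrt n$. For every $\varepsilon>0$,

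$$nE\big|(e^{iy_n}-1)(e^{-\beta_n}-1)\big|\le C\varepsilon+2n\mu(|y_n|>\varepsilon),$$

and the last term tends to zero because $g\in L^2$. Thus the joint transforms factorize in the limit.

Given $B$, define a convex function on the range of $\Sigma$ by
$$\varphi(z)=\sup_t\big(\langle z,Rt\rangle-B(t)\big).$$
Every minimizer $t$ of $Y$ satisfies $Rt\in\partial\varphi(-\zeta)$. A proper convex function has at most one subgradient at almost every point. Hence $R\operatorname{argmin}Y$ is a.s. a singleton $\{T\}$. Since $B\ge0$, we have $T\ne0$ whenever $\min Y<0$. By (E2), the sets $\Sigma^{1/2}A_n/r_n=R_n\hat A_n$ converge in distribution to $\{T\}$. □

**3.4 Proof of Theorem 1.5.** Use (2) with the given subgradient, and let $G_n^{(j)}$ belong to the $j$-th sample. Suppose that $\sum_jp_jG_n^{(j)}=0$ for some probability vector $p$. Then $\sum_jp_j[Z_n^{(j)}-Z_n^{(j)}(0)]$ is nonnegative and a.s. vanishes on $A$. No point of $A$ can then be improved in all $N$ programs, so $A\subseteq C_n$.

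Let $d\le m$ be the rank of the covariance matrix of $g$. If $d=0$, such a $p$ always exists. Otherwise the vectors $G_n^{(j)}/\sqrt n$ converge to independent nondegenerate centered normal vectors in a space of dimension $d$. By Wendel (1962), the origin is an interior point of their convex hull with probability
$$1-2^{1-N}\sum_{j<d}\binom{N-1}j.$$
This is an open condition, and the first assertion follows.

If $x\in C_n$, then $Z_n^{(j)}(x)\le Z_n^{(j)}(x^*)$ for some $j$. Hence
$$\Gamma_n^{-1}(C_n-x^*)\subseteq\bigcup_j\{Y_n^{(j)}\le0\},$$
and this union is bounded in probability by (E2). □

## 4 Two examples.

In both examples $S=\mathbb R^2$, $A=\{0\}$, and (i)–(iv) hold. The variable $\eta$ is uniform with mean $0$ and variance $1$. The variables $\omega_1,\omega_2$ are uniform on $(0,1)$, and all three are independent. In the limits, $\zeta$ is standard normal and $\tau_1<\tau_2<\dots$ is an independent Poisson process of unit rate.

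**4.1 Example.** *Dominance can be strict.* Let

$$H=(x_1-\eta)^2+x_2^4+\big(\omega_1^{-1/3}|x_2|-1\big)_+ .$$

With $a_n=1$ and $\Gamma_n=\operatorname{diag}(n^{-1/2},n^{-1/3})$, substitution gives the asymptotic program

$$Y(t)=t_1^2-2\zeta t_1+\sum_j\big(\tau_j^{-1/3}|t_2|-1\big)_+ .$$

Its argmin is the segment $\{\zeta\}\times[-\tau_1^{1/3},\tau_1^{1/3}]$. The empirical solution is $(\bar\eta_n,0)$, so $\hat A_n$ converges to the single point $(\zeta,0)$. By the uniqueness in Theorem 1.2, no other admissible normalization removes the segment.

**4.2 Example.** *The solution need not have a scalar rate.* Put $u=\omega_1\omega_2$ and

$$H=\eta x_1+x_2^4+u^{-2/3}\big(|x_1|-u(1+\omega_1x_2)\big)_+ .$$

Let $\varepsilon_n=1/(n\log n)$. Since $P(u\le y)=y(1-\log y)$, the points $u_i/\varepsilon_n$ converge to the Poisson process $(\tau_j)$. With $a_n=\sqrt n\,\varepsilon_n$ and $\Gamma_n=\operatorname{diag}(\varepsilon_n,(a_n/n)^{1/4})$ we obtain

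$$Y(t)=\zeta t_1+t_2^4+\vartheta_{[-\tau_1,\tau_1]}(t_1).$$

So logarithmic factors do occur, and a real-valued integrand can produce random constraints in the limit.

We now compute the solution. Let $(u,\omega_1)$ belong to the observation with the smallest $u_i$, and put $D=|\sum_i\eta_i|$. With probability tending to one, $u^{-2/3}>D>0$. If the last summand of $H$ is dropped for all other observations, the unique minimizer $\hat x$ satisfies

$$|\hat x_1|=u(1+\omega_1\hat x_2),\qquad\hat x_2=\Big(\frac{Du\omega_1}{4n}\Big)^{1/3}.$$

The dropped terms are nonnegative. They vanish at $\hat x$ with probability tending to one, because $\hat x_2\to0$ and $\tau_2>\tau_1$. On that event $A_n=\{\hat x\}$.

Given $u$, the ratio $\log\omega_1/\log u$ is uniform on $(0,1)$. Therefore

$$-\frac{\log|\hat x|}{\log n}\ \overset{\mathcal D}\longrightarrow\ \text{the uniform law on }(1/2,\,5/6).$$

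Hence there are no numbers $r_n$ for which $\hat x/r_n$ has a limit law other than the point mass at $0$. Here $g=(\eta,0)$ is bounded, so the nonsingularity of $\Sigma$ in the last sentence of Theorem 1.4 cannot be omitted. The example also shows that in some directions $\Gamma_n$ can be of larger order than the error of the exact solution.
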